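\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cE}{\overline{\mathcal{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\ind}{{\bf 1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Generalisation Bounds for Metric Learning\\ without Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
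Generalisation bounds for learning a Mahalanobis metric on $\R^d$ usually involve a norm of the matrix and the size of the inputs, or else the number of matrix entries. We show that positive semi-definiteness can replace all of these. For every distribution, minimising the pairwise hinge loss with a log-determinant regulariser gives an expected clipped risk of at most $(1+\theta)\E^*+O(B^2d/(\theta n))$. Here $n$ is the sample size and $\E^*$ is the least hinge risk of a metric with offset at most $B$. For separable data the rate $B^2d/n$ is minimax optimal when $B^2\le d/\ln d$, whereas every matrix-norm regulariser can fail with order $d^2/\ln d$ examples, even for $B=1$. For arbitrary data we prove that the minimax excess clipped risk has order $\min\{B\sqrt d,d\}/\sqrt n$. The main inequality has a dimension-free form and covers general losses. It also yields risk bounds for the $k$-nearest-neighbour classifier that uses the learned metric.
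\end{abstract}

\section{Introduction}

Metric learning uses labelled data to choose the distance on which a nearest-neighbour, clustering or retrieval method will run. The standard model is the squared Mahalanobis distance $d_M(x,x')=(x-x')^\top M(x-x')$, fitted so that pairs from one class fall below an offset $b$ and other pairs fall above it \cite{Davis,Weinberger}. The matrix has order $d^2$ entries. The basic statistical questions are how many examples are needed to fit it, and which regulariser should be used.

Jin et al.\ \cite{Jin} analysed the Frobenius-norm regulariser by stability. Cao, Guo and Ying \cite{CGY} treated an arbitrary matrix norm by U-statistics and Rademacher averages. They left open, among other things, the benefit of the trace norm, consistency for general losses, and the link to the risk of $k$-nearest-neighbour (kNN) classifiers; the last problem is also raised in \cite{BHS}. Later work has mostly kept the same kind of assumptions. Verma and Branson \cite{VB} obtained a sample size linear in $d$ for bounded inputs and matrices of bounded spectral norm. Other norm-based bounds appear in \cite{MJN,PK,Shen}. Alishahi et al.\ \cite{ALP} proved a bound of order $d^2\ln d$ for noisy labels, again under boundedness. Without such assumptions one can count parameters, which gives order $d^2$; compare \cite{Ihara}. Norm-based bounds can be made arbitrarily large by a change of units, although this does not change the class of metrics.

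In this paper we assume nothing about the inputs and place no bound on the matrix. The only parameter is a bound $B$ on the offset. Since the hinge loss has unit margin, $1/B$ is a margin \emph{relative to the distances themselves}, and it is unaffected by linear changes of coordinates. Our main result, Theorem~\ref{thm:main}, is an oracle inequality for a convex programme whose regulariser is the LogDet divergence of information-theoretic metric learning \cite{Davis}. It gives the rate $B^2d/n$ on separable data and excess risk $B\sqrt{d/n}$ in general, with no logarithmic factor. Theorem~\ref{thm:unif} gives a bound of the latter order uniformly over the whole positive semi-definite cone. Theorem~\ref{thm:minimax} supplies matching minimax lower bounds, and Theorem~\ref{thm:norms} shows that no matrix-norm regulariser has a comparable guarantee. We then apply the main inequality to general losses and to kNN classifiers.

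The closest results concern triplets on a finite set of $N$ points with a relative margin $\gamma$. Alon et al.\ \cite{Alon} bounded the sample complexity of that problem by $\widetilde O(N/\gamma^2)$, and its optimal VC dimension is the subject of \cite{ACLM}. Random projection \cite{AV} leads one to expect the order $d/\gamma^2$ in our setting too, up to logarithms. To our knowledge the oracle inequality, its dimension-free form, the exact rates for the model of \cite{CGY} and the separation from matrix norms are new. Our main proof follows the leave-one-out analysis of support vector machines \cite{Vapnik,Zhang}, with the Euclidean norm replaced by the local norm of the barrier $-\ln\det$. That this barrier has parameter $d$, rather than $d^2$, is central to interior-point theory \cite{NN}. Barriers were used as regularisers for online learning in \cite{AHR}.

Section~\ref{sec:model} sets up the learning problem. Section~\ref{sec:bounds} proves the upper and lower bounds. Section~\ref{sec:exm} works out examples and discusses low rank, and Section~\ref{sec:conc} lists what remains open.

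\medskip
\noindent{\bf Notation:} We write $\Sy^p$ for the symmetric $p\times p$ matrices, $\Sy^p_+$ for the positive semi-definite ones, and $\langle A,W\rangle=\Tr(AW)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. For $W\succ0$ put $|G|_W=\|W^{1/2}GW^{1/2}\|_F$. The clipping function is $\pi(t)=\max\{-1,\min\{t,1\}\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $n,d\ge2$ and $B\ge1$.

\section{Metric Learning Formulation}\label{sec:model}

Let $\bz=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be drawn independently from a distribution $\rho$ on $\R^d\times\Y$, where $\Y$ is countable. Put $r(y,y')=1$ if $y=y'$ and $r(y,y')=-1$ otherwise. The hinge risk and its empirical version are
\[
\E(M,b)=\EX\big(1+r(y,y')(d_M(x,x')-b)\big)_+,\quad
\E_\bz(M,b)=\frac1{n(n-1)}\sum_{i\ne j}\big(1+r(y_i,y_j)(d_M(x_i,x_j)-b)\big)_+,
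\]
where $(x,y)$ and $(x',y')$ are independent with law $\rho$. For a norm $\|\cdot\|$ on $\Sy^d$, the method studied in \cite{CGY} is
\begin{equation}\label{eq:norm}
\min_{M\in\Sy^d,\ b\in\R}\ \E_\bz(M,b)+\lambda\|M\|^2 .
\end{equation}

Without moment assumptions the hinge risk may be infinite. As is usual for support vector machines \cite{SC}, we clip predictions before evaluating them. The \emph{clipped risk} of a predictor $g:\R^d\times\R^d\to[-\infty,\infty]$ is
\[
\cE(g)=\EX\big[1+r(y,y')\,\pi(g(x,x'))\big].
\]
We write $\cE(M,b)$ when $g=d_M-b$, and $\cE_\bz(M,b)$ for the empirical version. The probability of misclassifying a pair is at most $\cE(M,b)$, and $\cE(M,b)\le\E(M,b)$. Our class of metrics is the unbounded set
\[
\F_B=\{(M,b):M\in\Sy^d_+,\ 0\le b\le B\},\qquad\text{with}\qquad \E_B^*=\inf_{\F_B}\E .
\]
We call $\rho$ \emph{$B$-separable} if $\E(M,b)=0$ for some $(M,b)\in\F_B$. This means that, almost surely, $d_M\le b-1$ within classes and $d_M\ge b+1$ between classes. In place of (\ref{eq:norm}) we study, for $\lambda,\eta>0$,
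\begin{equation}\label{eq:pair}
(M_\bz,b_\bz)=\arg\min_{(M,b)\in\F_{2B}}\ \E_\bz(M,b)+\lambda\big[\eta(\Tr M+b)-\ln\det M-\ln b\big].
\end{equation}
This is a convex determinant-maximisation problem, to which interior-point methods apply \cite{NN}. The parameter $\eta$ only ensures that a minimiser exists, and we shall see that it can be sent to zero.

The analysis applies to a wider formulation. Fix a closed convex set $\K\subseteq\Sy^p_+$ that contains a positive definite matrix.

\begin{definition}
A \emph{comparison of scale $B$} is a function $f=f^+-f^-$ on $\Sy^p$ with
\[
f^+(W)=\max_i\,(a_i+\langle A_i,W\rangle),\qquad f^-(W)=\min_j\,(a'_j+\langle A'_j,W\rangle).
\]
Here the index sets are finite, $a_i,a'_j\ge0$, $A_i,A'_j\in\Sy^p_+$, and $\min\{f^+,f^-\}\le B$ on $\K$.
\end{definition}

A comparison is convex. It is negative when the distances that ought to be small lie below those that ought to be large. Our losses are convex non-decreasing functions $\phi:\R\to[0,\infty)$ that are constant on $(-\infty,-1]$, are $L$-Lipschitz on $[-1,1]$ with $L>0$, and satisfy, for some $q\ge1$,
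\begin{equation}\label{eq:tail}
\alpha\,(t-1)\le q\,(\phi(t)-\phi(1))\qquad\text{for all }t\ge1,\ \alpha\in\partial\phi(t).
\end{equation}
The hinge loss has $L=q=1$. The loss $(1+t)_+^q$ also qualifies, with $L=q2^{q-1}$.

We allow two sampling schemes, with i.i.d.\ examples from any space. In \emph{order one}, each example $z$ determines a comparison $f_z$. In \emph{order two}, each ordered pair $(z,z')$ determines a comparison $f_{z,z'}$. All comparisons have scale $B$ and depend measurably on the examples. Let $T_n$ be the set of indices, respectively of ordered pairs of distinct indices, from $\{1,\dots,n\}$. Given $P\succ0$, define
\begin{equation}\label{eq:gen}
W_\bz=\arg\min_{W\in\K}\ \frac1{|T_n|}\sum_{\tau\in T_n}\phi(f_\tau(W))+\lambda\,\Omega(W),\qquad \Omega(W)=\langle P,W\rangle-\ln\det W .
\end{equation}
Up to a constant, $\Omega$ is the LogDet divergence from the reference metric $P^{-1}$. For a comparison $f$ built from fresh examples, put
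\[
\cE(W)=\EX\,\phi(\pi(f(W))),\qquad \E^\theta(W)=\EX\,\phi(f(W)+\theta).
\]

Problem (\ref{eq:pair}) is the case of order two with the hinge loss, $P=\eta I$ and $\K=\{\diag(M,b):(M,b)\in\F_{2B}\}$. Here $(f^+,f^-)$ equals $(d_M,b)$ for equal labels and $(b,d_M)$ for different labels, so the scale is $2B$.

\section{Statistical Generalisation Analysis}\label{sec:bounds}

The complexity of a competitor $V\in\K$ will be its squared Bures distance from the identity, after normalisation by $P$:
\begin{equation}\label{eq:Delta}
\Delta(V)=\big\|(P^{1/2}VP^{1/2})^{1/2}-I\big\|_F^2\ \le\ p+\langle P,V\rangle .
\end{equation}
Unlike $\Omega(V)$, this stays bounded when eigenvalues of $V$ tend to zero. We can therefore take $P$ as small as we like and pay only $p$. Put $\kappa=2B+1$.

\subsection{Bounding the Solutions}

This subsection is deterministic. Fix comparisons $(f_\tau)_{\tau\in T}$ of scale $B$, with $T$ finite, and fix $\Lambda>0$. For $J\subseteq T$ let $W^J$ minimise
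\[
\sum_{\tau\in T\setminus J}\phi(f_\tau(\cdot))+\Lambda\,\Omega(\cdot)
\]
over $\K$, and write $W=W^\emptyset$. The function $\Omega$ is strictly convex and its sublevel sets are compact sets of positive definite matrices. Hence these minimisers exist, are unique and are positive definite. By subdifferential calculus \cite{HUL} there are $\alpha_\tau\in\partial\phi(f_\tau(W))$ and $H_\tau\in\partial f_\tau(W)$ such that the matrices $G_\tau=\alpha_\tau H_\tau$ satisfy
\begin{equation}\label{eq:opt}
\Big\langle\sum_{\tau\in T}G_\tau+\Lambda(P-W^{-1}),\,V-W\Big\rangle\ge0\qquad\text{for all }V\in\K .
\end{equation}
Note that $\alpha_\tau\ge0$. Write $\ell_\tau=\phi(f_\tau(W))$ and $\bar\ell_\tau=\phi(\pi(f_\tau(W)))$, so that $\bar\ell_\tau\le\ell_\tau$. The first lemma bounds the training loss and the multipliers together.

\begin{lemma}\label{lem:bias}
For all $V\in\K$ and $\theta\ge0$,
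\[
\sum_{\tau\in T}(\ell_\tau+\theta\alpha_\tau)\le\sum_{\tau\in T}\phi(f_\tau(V)+\theta)+\Lambda\Delta(V).
\]
\end{lemma}

\begin{proof}
Convexity of $\phi$ and $f_\tau$, with $\alpha_\tau\ge0$, gives
\[
\phi(f_\tau(V)+\theta)\ge\ell_\tau+\theta\alpha_\tau+\langle G_\tau,V-W\rangle .
\]
After summing and using (\ref{eq:opt}), it remains to show that $\langle P-W^{-1},V-W\rangle\le\Delta(V)$. With $\tilde V=P^{1/2}VP^{1/2}$ and $\tilde W=P^{1/2}WP^{1/2}$,
\[
\langle P-W^{-1},V-W\rangle=\Tr\tilde V+p-\Tr\tilde W-\Tr(\tilde W^{-1}\tilde V)
=\Delta(V)-\big\|\tilde W^{1/2}-\tilde W^{-1/2}\tilde V^{1/2}\big\|_F^2 .\qedhere
\]
\end{proof}

The second lemma measures the effect of deleting data. The size of the inputs does not enter, because gradients are measured in the learned metric itself.

\begin{lemma}\label{lem:stab}
For every $\tau\in T$,
\begin{equation}\label{eq:grad}
|G_\tau|_W\le\kappa\alpha_\tau+q(\ell_\tau-\bar\ell_\tau).
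\end{equation}
For every $J\subseteq T$ and every comparison $f$ of scale $B$,
\begin{equation}\label{eq:stab}
\phi(\pi(f(W^J)))\le\phi(\pi(f(W)))+\frac{2L\kappa}\Lambda\sum_{\tau\in J}|G_\tau|_W .
\end{equation}
\end{lemma}

\begin{proof}
{\bf\em Step 1}: We have $H_\tau=A-A'$, where $A$ and $A'$ are convex combinations of the matrices active in $f^+_\tau(W)$ and $f^-_\tau(W)$. Since $A\succeq0$, we have $|A|_W\le\Tr(W^{1/2}AW^{1/2})\le f_\tau^+(W)$, and similarly for $A'$. Thus
\[
|G_\tau|_W\le\alpha_\tau\big(f_\tau^+(W)+f_\tau^-(W)\big)\le\alpha_\tau\big(2B+|f_\tau(W)|\big).
\]
If $f_\tau(W)<-1$ then $\alpha_\tau=0$. If $|f_\tau(W)|\le1$ the right side is at most $\kappa\alpha_\tau$. If $f_\tau(W)>1$ it equals $\kappa\alpha_\tau+\alpha_\tau(f_\tau(W)-1)$, and (\ref{eq:tail}) applies. This proves (\ref{eq:grad}).

{\bf\em Step 2}: Put $W'=W^J$ and $\varepsilon=\Lambda^{-1}\sum_{\tau\in J}|G_\tau|_W$. The function $\phi\circ\pi$ oscillates by at most $2L\le L\kappa$, so we may assume $\varepsilon\le1/2$. Add (\ref{eq:opt}) with $V=W'$ to the optimality condition of $W'$ tested at $W$. The terms with $\tau\notin J$ have a non-positive sum, by monotonicity of subdifferentials. Hence
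\[
\Lambda\langle W^{-1}-W'^{-1},W'-W\rangle\le\Big\langle\sum_{\tau\in J}G_\tau,\,W'-W\Big\rangle .
\]
Let $\mu_i$ be the eigenvalues of $W^{-1/2}W'W^{-1/2}$, and put $s=(\sum_i(\mu_i-1)^2)^{1/2}$. The left side equals $\Lambda\sum_i(\mu_i-1)^2/\mu_i$, which is at least $\Lambda s^2/(1+s)$. The right side is at most $\Lambda\varepsilon s$ by the Cauchy--Schwarz inequality. Therefore $s\le2\varepsilon\le1$, and
\[
(1-s)W\preceq W'\preceq(1+s)W .
\]

{\bf\em Step 3}: If $f(W)\ge1$ then (\ref{eq:stab}) is trivial. Otherwise set $u=f^+(W)$ and $v=\min\{f^-(W),u+1\}$. Then $u-v=\pi(f(W))$ and $u+v=2\min\{u,v\}+|u-v|\le\kappa$. By Step 2 and the form of $f^\pm$,
\[
f(W')\le(1+s)u-(1-s)v\le\pi(f(W))+2\kappa\varepsilon .
\]
Since $\phi\circ\pi$ is non-decreasing and $L$-Lipschitz, (\ref{eq:stab}) follows.
\end{proof}

\begin{corollary}\label{cor:loo}
Let $(J_\tau)_{\tau\in T}$ be subsets of $T$ such that each element of $T$ lies in at most $Q$ of them. If $0<\theta\le1/q$ and $\Lambda\ge2L\kappa^2Q/\theta$, then for every $V\in\K$,
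\[
\sum_{\tau\in T}\phi\big(\pi(f_\tau(W^{J_\tau}))\big)\le\sum_{\tau\in T}\phi(f_\tau(V)+\theta)+\Lambda\Delta(V).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:stab}, the left side is at most
\[
\sum_\tau\bar\ell_\tau+\frac\theta\kappa\sum_\tau\big(\kappa\alpha_\tau+q(\ell_\tau-\bar\ell_\tau)\big)\le\sum_\tau(\ell_\tau+\theta\alpha_\tau),
\]
where we used $\theta q\le\kappa$. Now apply Lemma~\ref{lem:bias}.
\end{proof}

\subsection{Generalisation Bounds}

We can now state the main theorem. Its constants do not depend on $p$, $P$, $\K$ or the distribution.

\begin{theorem}\label{thm:main}
Let $0<\theta\le1/q$ and $\lambda\ge20L\kappa^2/(\theta n)$. In order one or two, and for every distribution, the solution of (\ref{eq:gen}) satisfies
\begin{equation}\label{eq:main}
\EX_\bz\,\cE(W_\bz)\le\inf_{V\in\K}\big\{\E^\theta(V)+\lambda\Delta(V)\big\}.
\end{equation}
In order two, the same bound holds for $\EX\,\phi(\pi(f_{z,z_1}(W_\bz)))$, where a fresh example $z$ is paired with the training example $z_1$.
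\end{theorem}

\begin{proof}
We apply Corollary~\ref{cor:loo} to an enlarged sample, with $\Lambda=\lambda|T_n|$.

In order two, draw $n+2$ examples and take $T=T_{n+2}$. Let $J_\tau$ consist of the pairs that share an index with $\tau$. Then $Q=(n+2)(n+1)-n(n-1)=4n+2$, and
\[
\Lambda\ge20L\kappa^2(n-1)/\theta\ge2L\kappa^2Q/\theta .
\]
The matrix $W^{J_\tau}$ solves (\ref{eq:gen}) for the $n$ examples outside $\tau$, and these are independent of $f_\tau$. So each term on the left in Corollary~\ref{cor:loo} has expectation $\EX_\bz\cE(W_\bz)$. Take expectations, divide by $|T|$, and use $\Lambda/|T|\le\lambda$. This gives (\ref{eq:main}).

In order one, use $T=T_{n+1}$, $J_\tau=\{\tau\}$ and $Q=1$. For the last assertion, use $T=T_{n+1}$ and let $J_{(j,i)}$ consist of the pairs that contain $j$. Then $Q=2n$, and $W^{J_{(j,i)}}$ is trained on $n$ examples that include $z_i$ but not $z_j$. The rest of the argument is unchanged.
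\end{proof}

For the pairwise hinge loss we obtain the bound announced in the abstract.

\begin{corollary}\label{cor:hinge}
Let $0<\theta\le1$ and $\lambda=500B^2/(\theta n)$. For every $\rho$ and every $(M,b)\in\F_B$, the solution of (\ref{eq:pair}) satisfies
\begin{equation}\label{eq:eta}
\EX_\bz\,\cE(M_\bz,b_\bz)\le(1+\theta)\E(M,b)+\frac{500B^2}{\theta n}\big(d+1+2\eta(\Tr M+b)\big).
\end{equation}
The predictor $d_{M_\bz}-b_\bz$ has a pointwise limit $g_\bz$ in $[-\infty,\infty]$ as $\eta\downarrow0$, and
\begin{equation}\label{eq:flat}
\EX_\bz\,\cE(g_\bz)\le(1+\theta)\E_B^*+\frac{500B^2(d+1)}{\theta n}.
\end{equation}
\end{corollary}

\begin{proof}
The scale is $2B$, so the constant $\kappa$ of Theorem~\ref{thm:main} is $4B+1\le5B$. The matrix $V=(1+\theta)\diag(M,b)$ lies in $\K$ and has $\E^\theta(V)=(1+\theta)\E(M,b)$. Thus (\ref{eq:eta}) follows from (\ref{eq:main}) and (\ref{eq:Delta}).

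For fixed $\bz$, the solution $W=\diag(M_\bz,b_\bz)$ is the unique positive definite $W\in\K$ such that
\[
\E_\bz(V)-\E_\bz(W)+\lambda\langle\eta I-W^{-1},V-W\rangle\ge0\qquad\text{for all }V\in\K .
\]
By the Tarski--Seidenberg theorem, $\eta\mapsto d_{M_\bz}(x,x')-b_\bz$ is semi-algebraic. It is therefore monotone near $0$ \cite{BCR}, and so has a limit. Bounded convergence in (\ref{eq:eta}) gives (\ref{eq:flat}).
\end{proof}

Put $D=500B^2(d+1)$. For $B$-separable data, the choice $\theta=1$ gives risk at most $D/n$. For arbitrary data we have $\E_B^*\le\E(0,0)=1$, so the choice $\theta=\min\{1,\sqrt{D/n}\}$ gives risk at most $\E_B^*+2\sqrt{D/n}$.

The next theorem holds with high probability and for every metric at once, so it applies to any algorithm that returns a point of $\F_B$.

\begin{theorem}\label{thm:unif}
Let $U=\sup_{(M,b)\in\F_B}|\cE(M,b)-\cE_\bz(M,b)|$. For every $\rho$,
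\[
\EX_\bz U\le\frac{C\min\{B\sqrt d,\,d\}}{\sqrt n}.
\]
Moreover, for $0<\delta<1$, we have $U\le\EX_\bz U+\sqrt{8\ln(1/\delta)/n}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
{\bf\em Step 1}: Replacing one example changes $U$ by at most $4/n$, so the last assertion is McDiarmid's inequality. Put $n'=\lfloor n/2\rfloor$ and $u_i=x_i-x_{n'+i}$. For a class $\mathcal H$ of functions of $u$, write
\[
R(\mathcal H)=\frac1{n'}\,\EX_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^{n'}\sigma_ih(u_i),
\]
where the $\sigma_i$ are independent random signs. Both one-sided suprema in $U$ are non-negative, because $(0,0)\in\F_B$. Apply Lemma~\ref{lem:rad}(a) of the Appendix to each, and absorb the signs $r(y_i,y_{n'+i})$ into $\sigma_i$. This gives $\EX_\bz U\le4\EX_\bz R_0$, where
\[
R_0=R\{\pi(u^\top Mu-b):(M,b)\in\F_B\}.
\]
Now $\pi(t)=-1+\int_{-1}^1\ind[t>s]\,ds$, and the sets $\{u^\top Mu>b+s\}$ are half-spaces in the variable $uu^\top$. Hence $R_0\le Cd/\sqrt n$ by Lemma~\ref{lem:rad}(c). This estimate does not use $M\succeq0$.

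{\bf\em Step 2}: For $0\le b\le B$ we have $\pi(t-b)=\pi(\min\{t,B+1\}-b)$. By contraction (Lemma~\ref{lem:rad}(b)) and rescaling of $M$,
\[
R_0\le(B+1)R_1+B/\sqrt{n'},\qquad R_1=R\{\min(u^\top Mu,1):M\succeq0\}.
\]

{\bf\em Step 3}: Let $\zeta$ be standard normal and put $\Phi(t)=\EX\min\{t\zeta^2,1\}$. This function is strictly increasing. For $0<t\le1$,
\[
\Phi'(t)=\EX\,\zeta^2\ind[t\zeta^2<1]\ge\EX\,\zeta^2\ind[|\zeta|<1]>1/6 .
\]
So $\min\{t,1\}$ is a $6$-Lipschitz function of $\Phi(t)$, and contraction gives $R_1\le6R\{\Phi(u^\top Mu):M\succeq0\}$. If $w\sim N(0,M)$, then
\[
\Phi(u^\top Mu)=\EX_w\min\{\langle w,u\rangle^2,1\}=\EX_w\int_0^1\Big(\ind[\langle w,u\rangle>\sqrt s]+\ind[\langle-w,u\rangle>\sqrt s]\Big)ds .
\]
This is twice an average of indicators of half-spaces in $\R^d$. Averaging does not increase $R$, so $R_1\le C\sqrt{d/n}$ by Lemma~\ref{lem:rad}(c). Together with Steps 1 and 2, this completes the proof.
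\end{proof}

Steps 2 and 3 also apply to the distances $\|A(x-x')\|_s^2$, where $1\le s\le2$ and $A$ has any number of rows. Following \cite{Indyk}, take $\zeta$ to be symmetric $s$-stable and $w=A^\top(\zeta_1,\zeta_2,\dots)^\top$, with independent copies $\zeta_i$ of $\zeta$. The resulting bound is $C_sB\sqrt{d/n}$, where $C_s$ depends only on $s$.

\subsection{Lower Bounds}

A \emph{learner} is any measurable rule that maps $\bz$ to a predictor $g_\bz$; it need not return a metric. The constructions for separable data rest on the following lemma. Its proof is in the Appendix.

\begin{lemma}\label{lem:random}
There are absolute constants $c_0,C_0>0$ with the following property. Let $d\le m\le c_0d^2/\ln d$. Draw $\xi_1,\dots,\xi_m$ uniformly from $\{\pm d^{-1/2}\}^d$ and $\sigma_1,\dots,\sigma_m$ uniformly from $\{\pm1\}$, all independently. With probability at least $3/4$ there are $M\succeq0$ and $1\le b\le C_0\sqrt{m/d}$ such that, for all $i\ne j$,
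\begin{equation}\label{eq:real}
d_M(\xi_i,\xi_j)\le b-1\ \text{ if }\sigma_i=\sigma_j=-1,\qquad d_M(\xi_i,\xi_j)\ge b+1\ \text{ otherwise}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:minimax}
The following hold up to absolute constant factors, with infima taken over all learners.

{\rm(a)} If $B^2\le d/\ln d$ and $\Y$ is infinite, then
\[
\inf\ \sup_{\rho\ B\text{-separable}}\ \EX_\bz\,\cE(g_\bz)\ \asymp\ \min\Big\{1,\frac{B^2d}n\Big\}.
\]

{\rm(b)} For every $B\ge1$ and $|\Y|\ge2$,
\[
\inf\ \sup_\rho\ \Big[\EX_\bz\,\cE(g_\bz)-\inf_{\F_B}\cE\Big]\ \asymp\ \min\Big\{1,\frac{\min\{B\sqrt d,d\}}{\sqrt n}\Big\}.
\]
If the constraint $M\succeq0$ is removed from $\F_B$, the order in {\rm(b)} is $\min\{1,d/\sqrt n\}$, already for $B=1$.
\end{theorem}

\begin{proof}
The upper bound in (a) is Corollary~\ref{cor:hinge}. The upper bounds in (b) follow from Theorem~\ref{thm:unif} and Step 1 of its proof, applied to a $1/n$-approximate minimiser of $\cE_\bz$. We turn to the lower bounds.

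{\bf\em Step 1}: For (a) we find points $\xi_0,\dots,\xi_s$, with $s\ge cB^2d$, such that every sign vector with $\sigma_0=-1$ satisfies (\ref{eq:real}) for some $M\succeq0$ and $1\le b\le B$. Let $m=\lfloor\min\{c_0,C_0^{-2}\}B^2d\rfloor$.

If $m<2d$, then $B$ is bounded by an absolute constant. Take $s=d$, $\xi_0=0$, $\xi_i=e_i$, $M=\diag(1+\sigma_i)$ and $b=1$.

If $m\ge2d$, then Lemma~\ref{lem:random} and Fubini's theorem give $m$ fixed points for which at least $3/4$ of all sign vectors satisfy (\ref{eq:real}) with $b\le B$. By Lemma~\ref{lem:prob}(a), there are at least $m/2$ of these points on which every sign vector occurs. Call them $\xi_0,\dots,\xi_s$.

{\bf\em Step 2}: Give mass $\omega=1/(2\max\{s,n\})$ to each of $\xi_1,\dots,\xi_s$, and the remaining mass, which is at least $1/2$, to $\xi_0$. Give $\xi_i$ the label $0$ if $\sigma_i=-1$, and the label $i$ otherwise. This distribution is $B$-separable. Choose $\sigma_1,\dots,\sigma_s$ uniformly at random. Each $\xi_i$ with $i\ge1$ is absent from the sample with probability at least $1-n\omega\ge1/2$. In that case $\sigma_i$ is independent of the sample, and the expected clipped loss on the pair $(\xi_0,\xi_i)$ is $1$. The expected risk is therefore at least $s\omega/4$, which proves (a).

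{\bf\em Step 3}: For (b) we find points $u_1,\dots,u_m$, with $m\ge c\min\{B^2d,d^2\}$, such that every $\sigma\in\{\pm1\}^m$ has the form
\[
\sigma_i=u_i^\top Mu_i-b\quad(1\le i\le m)\qquad\text{for some }M\succeq0,\ 1\le b\le B .
\]
By Lemma~\ref{lem:prob}(b) there is $C_1\ge1$ such that at least $3/4$ of the $k\times k$ sign matrices $S$ have $\|S\|_{\rm op}\le C_1\sqrt k$. If $B<C_1$, use the points $e_i$ and the diagonal matrices of Step 1. Otherwise let $k=\min\{\lfloor B^2/C_1^2\rfloor,\lfloor d/2\rfloor\}$ and $b=C_1\sqrt k$. On $\R^{2k}$, the matrix
\[
M=\frac12\begin{pmatrix}bI&S\\S^\top&bI\end{pmatrix}
\]
is positive semi-definite for these $S$, and $u=e_i+e_{k+j}$ gives $u^\top Mu-b=S_{ij}$. By Lemma~\ref{lem:prob}(a), all signs occur on some $k^2/2$ or more of these points. Using $\lfloor d/(2k)\rfloor$ disjoint blocks of coordinates gives $m\ge dk/8$. If $M$ may be indefinite, take $k=\lfloor d/2\rfloor$, $b=1$ and all $S$, which gives $m=k^2$.

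{\bf\em Step 4}: We use Assouad's method, with labels $\pm1$ and $\mu=\frac14\min\{1,\sqrt{m/n}\}$. Let $\rho_\sigma$ give mass $1/2$ to the input $0$ with label $+1$. Let it give mass $1/(2m)$ to each $u_i$, with a label of conditional mean $-\mu\sigma_i$.

The metric of Step 3 predicts optimally on the pairs $(0,0)$, $(0,u_i)$ and $(u_i,0)$. The pairs $(u_i,u_j)$ have total mass $1/4$, and on them $r$ has conditional mean $\pm\mu^2$. With $g_i=\frac12[\pi(g_\bz(0,u_i))+\pi(g_\bz(u_i,0))]$, we obtain
\[
\cE(g_\bz)-\inf_{\F_B}\cE\ \ge\ \frac\mu2\Big(1-\frac1m\sum_{i=1}^m\sigma_ig_i\Big)-\frac{\mu^2}2 .
\]
If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of $\bz$ is
\[
\frac n{2m}\,\mu\ln\frac{1+\mu}{1-\mu}\le\frac{3n\mu^2}{2m}\le\frac3{32}.
\]
By Pinsker's inequality their total variation distance is below $1/4$. Hence $\EX\,\sigma_ig_i\le1/4$ for uniform $\sigma$, and the average excess risk is at least $\mu/4$. This proves (b) and the final assertion.
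\end{proof}

We now show that no choice of norm or of $\lambda$ in (\ref{eq:norm}) can match Corollary~\ref{cor:hinge}.

\begin{theorem}\label{thm:norms}
Let $d$ exceed an absolute constant, let $n\le cd^2/\ln d$, and let $\|\cdot\|$ be any norm on $\Sy^d$. There is a finitely supported distribution that is $1$-separable by a matrix with one non-zero entry and has the following property. With probability at least $1/2$, for every $\lambda>0$, every minimiser of (\ref{eq:norm}) has clipped risk at least $2/5$. The same holds if $M\succeq0$ is imposed in (\ref{eq:norm}).
\end{theorem}

\begin{proof}
Let $y=0$ with probability $1/2$, and otherwise let $y$ be uniform on $\{1,\dots,4n^2\}$. Let $x=(\varepsilon y,\xi)$, where $\xi$ is uniform on $\{\pm(d-1)^{-1/2}\}^{d-1}$ and independent of $y$. The pair $M=2\varepsilon^{-2}e_1e_1^\top$, $b=1$ has zero hinge risk.

With probability at least $3/4$, the non-zero labels in the sample are distinct. Put $\sigma_i=-1$ if $y_i=0$, and $\sigma_i=1$ otherwise. Apply Lemma~\ref{lem:random} in dimension $d-1$, adding independent points if $n<d-1$. With probability at least $1/2$ we obtain a pair $(M_1,b_1)$ of zero empirical risk, where $M_1\succeq0$ ignores the first coordinate. We can choose $M_1$ as a function of the $\xi_i$ and $\sigma_i$, which take finitely many values. Hence $\|M_1\|\le R$ for some $R$ that does not depend on $\varepsilon$. On this event, every minimiser $(M,b)$ of (\ref{eq:norm}) has $\|M\|\le R$, whatever $\lambda$ is.

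Choose $\varepsilon$ so small that, on the support and for all $\|M\|\le R$, setting the first coordinates to zero changes $d_M$ by at most $1/10$. A predictor that depends only on $(\xi,\xi')$ is independent of $r$. Its clipped risk is thus at least $1-|\EX r|\ge1/2$, because $\PR(y=y')\in[1/4,1/2]$. So $\cE(M,b)\ge1/2-1/10$.
\end{proof}

The example hides the labels in a badly scaled feature. On the same distribution, (\ref{eq:flat}) gives risk at most $500(d+1)/n$.

\section{Examples and Discussion}\label{sec:exm}

We first use the fact that $\Delta$ can be much smaller than the dimension.

\begin{example}[Nuisance directions]
Let $M_0\succ0$ be a known metric and let $0<\theta\le1$. In (\ref{eq:pair}), take $\lambda=500B^2/(\theta n)$ and replace the bracket by $\Omega$ with $P^{-1}=(1+\theta)\diag(M_0,B)$. For every $(M,b)\in\F_B$ with $M\preceq M_0$ and ${\rm rank}(M_0-M)\le k$,
\[
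\EX_\bz\,\cE(M_\bz,b_\bz)\le(1+\theta)\E(M,b)+\frac{500B^2(k+1)}{\theta n}.
\]
\end{example}

\begin{proof}
For $V=(1+\theta)\diag(M,b)$, the eigenvalues of $P^{1/2}VP^{1/2}$ lie in $[0,1]$, and at most $k+1$ of them differ from $1$. Thus $\Delta(V)\le k+1$, and Theorem~\ref{thm:main} applies.
\end{proof}

So the cost of learning to ignore $k$ unknown directions depends neither on $d$ nor on how much the data vary along them. The next example is a consistency estimate for the logistic model of \cite{ALP}. The bound there needs order $d^2\ln d$ pairs and bounded inputs.

\begin{example}[Logistic loss]
Suppose that we observe $n\ge3$ independent triples $(x,x',r)$, where $(x,x')$ has an arbitrary law and
\[
\PR(r=1\mid x,x')=\big(1+e^{d_{M_*}(x,x')-b_*}\big)^{-1},\qquad(M_*,b_*)\in\F_B .
\]
For all sufficiently small $\eta$, formulation (\ref{eq:gen}) with $P=\eta I$ gives fitted probabilities whose expected Kullback--Leibler divergence from the true ones is at most $C(B+\ln n)\sqrt{d/n}$.
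\end{example}

\begin{proof}
Put $h=\ln n$ and $\phi(t)=\ln(1+e^{h\max\{t,-1\}})$, so that we may take $L=h$ and $q=2$. Use order one, $f=r(d_M-b)$, and the set $\F_{B'}$ with $B'=\max\{1,B/h\}$. Then $\kappa=2B'+1$ and $h\kappa\le2B+3h$. The clipped risk is the logarithmic loss of the fitted probabilities $(1+e^{h\pi(d_M-b)})^{-1}$.

Let $\theta=\kappa\sqrt{d/n}$. If $\theta>1/2$ the claim is trivial, since the clipped loss is at most $2h$. Otherwise take $\lambda=20h\kappa^2/(\theta n)$ and $V=\diag(M_*,b_*)/h$. Then $\E^\theta(V)$ exceeds the logarithmic loss of the true model by at most $h\theta+e^{-h}$. Also $\Delta(V)\le d+2$ once $\eta(\Tr M_*+b_*)\le1$. By Theorem~\ref{thm:main}, the excess logarithmic loss is at most $h\theta+1/n+\lambda(d+2)\le Ch\kappa\sqrt{d/n}$. This excess is the stated divergence.
\end{proof}

We come to the question in \cite{CGY} about kNN classifiers. In the first answer, one sample serves both to learn the metric and to supply the neighbours. Ties may be broken in any way.

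\begin{example}[kNN with the pairwise metric]
Suppose that there are $K$ labels, and let $\beta$ be the right side of (\ref{eq:eta}). For $1\le k\le n$, the kNN classifier built from $\bz$ and $M_\bz$ has expected error probability at most $2n\beta/k+Kk/n$.
\end{example}

\begin{proof}
For a fresh example $(x,y)$, let $N$ count the indices $i$ with $r(y,y_i)(d_{M_\bz}(x,x_i)-b_\bz)\ge0$. By the last assertion of Theorem~\ref{thm:main}, $\EX N\le n\beta$. Hence $\PR(N\ge k/2)\le2n\beta/k$. Among $n+1$ examples, at most $Kk$ belong to classes with at most $k$ members. By exchangeability, the probability that fewer than $k$ training examples have label $y$ is at most $Kk/n$.

Suppose that neither event occurs, and consider the ball $\{i:d_{M_\bz}(x,x_i)<b_\bz\}$. It contains more than $k/2$ examples labelled $y$, and fewer than $k/2$ others. The $k$ nearest neighbours either lie in this ball or include all of it. In both cases $y$ wins a strict majority.
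\end{proof}

This bound is useful for large $k$. For small $k$, and for classes that are not single clusters, we use a local loss of the kind introduced in \cite{Weinberger}.

\begin{example}[kNN with a local loss]\label{exm:local}
Fix a labelled reference set with at least $k$ points, for instance an independent half of the data. For $z=(x,y)$, choose $\lfloor k/2\rfloor+1$ reference points with label $y$, called targets, by any fixed rule. Put
\[
f^+_z(M)=\max_{t\ \rm target}d_M(x,t),\qquad
f^-_z(M)=\min\Big\{B,\ \min_{t\ \text{\rm not labelled}\ y}d_M(x,t)\Big\},
\]
where $t$ runs over reference points. If there are too few targets, put $f_z^+=1$ and $f_z^-=0$. Let $M_\bz$ solve (\ref{eq:gen}) with the hinge loss, $\K=\Sy^d_+$, $P=\eta I$, $0<\theta\le1$ and $\lambda=20\kappa^2/(\theta n)$. Then the kNN classifier with metric $M_\bz$ on the reference set has expected error probability at most
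\[
\inf_{M\succeq0}\Big\{\EX\big(1+\theta+f_z(M)\big)_++\frac{20(2B+1)^2(d+\eta\Tr M)}{\theta n}\Big\}.
\]
\end{example}

\begin{proof}
Suppose that $f_z(M_\bz)<0$. Then the $k$ nearest neighbours either all have label $y$ or include every target, so the vote is correct. The error probability is therefore at most $\cE(M_\bz)$. Apply Theorem~\ref{thm:main} in order one.
\end{proof}

The remainder term depends neither on $k$ nor on the size of the reference set. The same argument covers contrastive learning with one positive and any number of negatives per example. For that problem the bound of \cite{Shen} assumes bounded inputs, decays like $n^{-1/2}$, and grows with the square root of the number of negatives.

Finally we consider low rank, which is the motivation for the trace norm. Rank-one classifiers $\{u:\langle w,u\rangle^2\le1\}$ have VC dimension $O(d)$, so for them the factor $B^2$ is statistically unnecessary. The following calculation suggests that efficient algorithms must pay it all the same. It uses the low-degree method \cite{KWB} and a hidden-direction construction as in \cite{DKS}.

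Let $\gamma=1/B\le1/2$, and consider $n$ labelled differences $(u_i,r_i)$ with independent uniform signs $r_i$. Under $\mathbb Q$, the $u_i$ are standard Gaussian vectors, independent of each other and of the labels. Under $\PR$, first draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$. Then, independently for each $i$, let $t_i=\langle w,u_i\rangle$ be symmetric with $t_i^2$ uniform between $1-r_i\gamma$ and $1-2r_i\gamma$. The component of $u_i$ orthogonal to $w$ is an independent standard Gaussian. Under $\PR$, the rank-one metric $M=Bww^\top$ with $b=B$ has zero hinge loss.

\begin{proposition}\label{prop:low}
Let $F$ be a polynomial of degree at most $D\le d/2$ in $u_1,\dots,u_n$, whose coefficients are arbitrary functions of the labels. Then
\[
(\EX_{\PR}F-\EX_{\mathbb Q}F)^2\le\Big[\exp\Big(\frac{2nD}{B^2d}+\frac{CnD^2}{d^2}\Big)-1\Big]\,{\rm Var}_{\mathbb Q}F .
\]
\end{proposition}

\begin{proof}
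Let $h_j$ be the orthonormal Hermite polynomials, and put $c_j=\EX\,(\EX[h_j(t_1)\mid r_1])^2$. Then $c_0=1$, $c_2\le2\gamma^2$, and $c_j=0$ for odd $j$. Also $c_j\le C$ for all $j$, by Cram\'er's inequality $|h_j(t)|\le1.09\,e^{t^2/4}$. For a multi-index $\alpha$ with $|\alpha|=j$, the product Hermite polynomial $h_\alpha$ satisfies
\[
\EX[h_\alpha(u_1)\mid w,t_1,r_1]=\sqrt{j!/\alpha!}\;w^\alpha h_j(t_1).
\]
Use the $\mathbb Q$-orthonormal basis $\prod_ih_{\alpha_i}(u_i)r_i^{\epsilon_i}$, with $\epsilon_i\in\{0,1\}$. Let $\psi(s)=\sum_jc_js^j$, and let $w'$ be an independent copy of $w$. By the multinomial theorem, the squared $\PR$-means of the basis elements of degree at most $D$ in the $u_i$ sum to
\[
\sum_{2j\le D}\big(\text{coefficient of }s^{2j}\text{ in }\psi(s)^n\big)\,\EX\langle w,w'\rangle^{2j}.
\]
For $2j\le D$ we have $\EX\langle w,w'\rangle^{2j}\le(2j-1)!!/d^j\le(D/d)^j$. The sum is therefore at most
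\[
\psi(\sqrt{D/d})^n\le\exp\big(2n\gamma^2D/d+CnD^2/d^2\big).
\]
Remove the constant basis element and apply the Cauchy--Schwarz inequality.
\end{proof}

Thus polynomials of logarithmic degree cannot separate these data from pure noise until $n$ reaches $\min\{B^2d,d^2\}$, up to logarithms. This is a theorem about polynomials. For general efficient algorithms it is only evidence.

\section{Conclusion and Discussion}\label{sec:conc}

With no assumption on the inputs, the sample complexity of Mahalanobis metric learning is governed by $\min\{B^2d,d^2\}$, where $1/B$ is the relative margin. The saving over $d^2$ comes from positive semi-definiteness. A log-determinant regulariser realises it, and in the worst case a matrix norm does not. Several questions remain.

Firstly, the convex programme competes with the best \emph{hinge} risk. The optimal rate against the best \emph{clipped} risk in Theorem~\ref{thm:minimax}(b) is attained by a non-convex minimisation, and we do not know an efficient substitute.

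Secondly, the fast rate of Theorem~\ref{thm:main} holds in expectation, and our high-probability bound has the slower order $n^{-1/2}$. For separable data we have also not determined the exact minimax rate when $B^2>d/\ln d$.

Thirdly, our consistency estimates concern risks and fitted probabilities. We do not claim to recover the matrix itself, which is not identifiable without assumptions on the inputs. Nor do we treat indefinite bilinear similarities.

Finally, Example~\ref{exm:local} fixes the targets in advance and works at a single scale $B$. It would be valuable to have a convex method with the same guarantee when the scale of the neighbourhoods varies freely over the input space.

\section*{Appendix}

Here we state the standard results used above and prove Lemma~\ref{lem:random}. We keep the notation $R(\cdot)$ and $n'$ from the proof of Theorem~\ref{thm:unif}.

\begin{lemma}\label{lem:rad}
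{\rm(a)} {\rm(Blocking and symmetrisation \cite{CLV,CGY})} For a uniformly bounded class of functions $h(z,z')$,
\[
\EX\sup_h\Big[\EX h-\frac1{n(n-1)}\sum_{i\ne j}h(z_i,z_j)\Big]\le\frac2{n'}\,\EX\sup_h\sum_{i=1}^{n'}\sigma_ih(z_i,z_{n'+i}).
\]
{\rm(b)} {\rm(Contraction \cite{Vershynin})} If $\Psi$ is $L$-Lipschitz, then $R(\Psi\circ\mathcal H)\le L\,R(\mathcal H)$.

\noindent{\rm(c)} {\rm(\cite{Vershynin})} If $\mathcal H$ is a class of indicators of VC dimension $v\ge1$, then $R(\mathcal H)\le C\sqrt{v/n'}$. Half-spaces in $\R^p$ have VC dimension $p+1$.
\end{lemma}

\begin{lemma}[see \cite{Vershynin}]\label{lem:prob}
{\rm(a)} {\rm(Sauer--Shelah)} A subset of $\{\pm1\}^m$ with more than $2^{m-1}$ elements realises all signs on some set of at least $m/2$ coordinates.

\noindent{\rm(b)} A $k\times k$ matrix $S$ of independent random signs has $\EX\|S\|_{\rm op}\le C\sqrt k$.

\noindent{\rm(c)} {\rm(Bernstein)} Let $X$ be a sum of at most $m$ independent centred variables with sub-exponential norm at most $a$. Then $\PR(|X|>t)\le2\exp(-c\min\{t^2/(ma^2),t/a\})$.

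\noindent{\rm(d)} The unit sphere of $\R^d$ has a subset $\mathcal N$ of at most $9^d$ points such that $\|S\|_{\rm op}\le2\max_{w\in\mathcal N}|w^\top Sw|$ for all $S\in\Sy^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $S=\sum_k\sigma_k\xi_k\xi_k^\top$. For fixed unit vectors $w$ and $w'$, the variable $\sigma_k\langle w,\xi_k\rangle\langle w',\xi_k\rangle$ is centred. It is a product of two variables of sub-Gaussian norm at most $C/\sqrt d$, so its sub-exponential norm is at most $C/d$. Since $m\ge d$, parts (c) and (d) of Lemma~\ref{lem:prob} show that
\[
\|S\|_{\rm op}\le h:=C_2\sqrt{m/d}
\]
with probability at least $7/8$, for an absolute constant $C_2\ge1$.

For all $i$ and $j$, possibly equal, put $E_{ij}=\sum_{k\notin\{i,j\}}\sigma_k\langle\xi_i,\xi_k\rangle\langle\xi_k,\xi_j\rangle$. Conditioning on $\xi_i,\xi_j$ and using part (c) gives $\PR(|E_{ij}|>1/16)\le2e^{-cd^2/m}$. For $i\ne j$, Hoeffding's inequality gives $\PR(|\langle\xi_i,\xi_j\rangle|>1/(24h))\le2e^{-cd^2/m}$. If $c_0$ is small enough, then with probability at least $7/8$ none of these at most $2m^2$ events occurs.

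On the intersection of the two good events, put $M=2(hI+S)\succeq0$ and $b=4h-2$. For $i\ne j$,
\[
\tfrac12d_M(\xi_i,\xi_j)=2h+\sigma_i+\sigma_j+\big[E_{ii}+E_{jj}-2E_{ij}-2(h+\sigma_i+\sigma_j)\langle\xi_i,\xi_j\rangle\big].
\]
The bracket has absolute value at most $1/4+1/4$. Hence $d_M(\xi_i,\xi_j)\le4h-3$ if $\sigma_i=\sigma_j=-1$, and $d_M(\xi_i,\xi_j)\ge4h-1$ otherwise. This is (\ref{eq:real}), with $C_0=4C_2$.
\end{proof}

\end{document}
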